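# Global Selection of Efficient Equilibria in Multi-Agent Policy Gradients via Peer-Learning Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for equilibrium selection by opponent-aware policy gradients are local, and assume that the correction is already aligned with the desired equilibrium. We prove a global selection theorem with no such assumption. The setting is a class of $N$-agent repeated and dynamic social dilemmas with nonlinear rewards and affine feedback policies, whose Nash equilibria form a continuum. The peer-learning term of Meta-MAPG drives learning along this continuum. It increases the agents' responsiveness until their joint feedback loop has gain close to one, and equilibria with such a loop gain are nearly Pareto efficient. For arbitrarily weak shaping, a shape-then-cool schedule therefore converges with high probability to exact Nash equilibria as close to the Pareto frontier as desired. Policy gradient and own-learning stay a fixed distance away. The theorem requires only bounded, convergent policy-gradient dynamics at fixed feedback gains. We verify this for all two-agent concave dilemmas and for three classes with any number of agents. Two initially unresponsive agents select a Kantian equilibrium, and firms sharing a pricing policy approach the monopoly price.

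## 1 Introduction

Shcherbinin et al. (2026) asked whether opponent-aware updates make learning more likely to reach a preferred Nash equilibrium. They observed that the peer-learning term of Meta-MAPG (Kim et al., 2021) remains active at equilibrium, and proposed switching it off once the right basin has been entered. Their guarantee concerns a small ball around an isolated equilibrium. It assumes that the correction is aligned with that equilibrium, and that entry occurs before the handoff. The basic question remains open: why should self-interested shaping lead to a *good* equilibrium?

We answer this question in games where agents can react to past play. Equilibria then come in continua, because an agent's reaction to deviations that never occur does not affect its return. Policy gradient has no reason to change that reaction. Peer learning does, since a reaction that rewards helpful behaviour changes what the other agents learn. Agent $i$ becomes more responsive to agent $j$ at a rate proportional to $G_{ij}G_{ji}$, the product of their long-run effects on each other. With positive spillovers this product is positive at every equilibrium with nonnegative feedback. The resulting drift continues until the feedback loop is nearly critical, and near-criticality forces near-efficiency.

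Our main result, Theorem 2, starts from arbitrary intercepts and arbitrary nonnegative stable feedback gains. This includes starting exactly at the inefficient static equilibrium. For every small $\varepsilon$, every unroll length and every shaping strength in $(0,1]$, shape-then-cool with small enough steps converges to Nash policies with Pareto gap $O(\varepsilon^2)$. Its success probability can be made arbitrarily close to one, while that of policy gradient (PG) and own-learning is arbitrarily close to zero. The algorithm is given no target and no welfare function. Equilibria may be non-unique or degenerate, and may bifurcate along the way. Theorem 3 identifies the selected outcome for two agents.

## 2 Related Work

**Opponent-aware learning.** LOLA (Foerster et al., 2018) and Meta-MAPG produce cooperation in experiments. Letcher et al. (2019) showed that LOLA can destroy equilibria, and modified it to preserve them. We take the own/peer comparison and the shape-then-cool schedule from Shcherbinin et al. (2026). Their analysis, following Giannou et al. (2022), concerns equilibria with a nonsingular Jacobian, which weak shaping moves only slightly. Here weak shaping moves learning across the equilibrium set.

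**Equilibrium selection.** Zhang et al. (2024) select Pareto-optimal equilibria through stochastic stability. Mahesh et al. (2026) use a metric to change the local stability of equilibria known in advance. Wolfe and Plotkin (2026) study populations of ordinary gradient learners in the iterated prisoner's dilemma. Chasnov et al. (2023) let one agent adapt the slope of an affine policy, which steers play to that agent's own optimum. In our setting all agents shape each other.

**Reaction functions and efficiency.** Continua of equilibria in reactive strategies are classical (Kalai and Stanford, 1985; Tsutsui and Mino, 1990). Static and evolutionary links between strong reciprocity and efficiency appear in Guttman (1978), André and Day (2007) and Akçay et al. (2009). The last relates two-agent efficiency to response coefficients with product one. Elliott and Golub (2019) characterise efficiency by a Perron eigenvalue, and Proposition 3 builds on their idea. Kantian equilibrium is due to Roemer (2015). Our contribution is to prove that Meta-MAPG reaches such outcomes.

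**Slow drift.** Selection by drift along a set of rest points appears in Binmore and Samuelson (1999) and, for stochastic gradient descent, in Li et al. (2022). Our averaging argument uses invariant measures in the manner of Artstein and Vigodner (1996).

## 3 Problem Setup

### 3.1 Dynamic Games and Feedback Policies

Inequalities between matrices are entrywise, $\rho$ is the spectral radius, and $\mathbf e_i$ is a coordinate vector. Each of $N\ge2$ agents chooses a real action $x_i$. The state $s\in\mathbb R^m$ evolves by
$$s_{t+1}=As_t+Ex_t,\qquad A\ge0,\quad E\ge0,\quad \rho(A)<1 .$$
We assume that $H:=(I-A)^{-1}E\ge0$ has no zero row or column. Repeated games have $A=0$ and $E=I$. Longer memories and games with a common stock also have this form.

Agent $i$ has a smooth reward $R_i(s,x)$. Its steady-state payoff and the payoff Jacobian are
$$u_i(x):=R_i(Hx,x),\qquad U_{ij}(x):=\partial_ju_i(x).$$

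Agent $i$ plays $x_i=a^i+K^is$, with *intercept* $a^i$ and *gain* $K^i$. Write $\phi^i=(a^i,K^i)$ and $\phi=(a,K)$. The gain $K$ is *stable* if $\rho(A+EK)<1$. For stable $K$, put
$$B:=KH,\qquad Y:=(I-B)^{-1},\qquad \ell(K):=\rho(B).$$
We call $\ell$ the *loop gain*. Play converges to the outcome $x=Ya$ and state $s=Hx$, so the long-run average reward is $V_i(\phi)=u_i(Ya)$. By the theory of regular splittings (Berman and Plemmons, 1994), the nonnegative stable gains are exactly
$$\mathcal K_+:=\{K\ge0:\rho(KH)<1\}.$$

Define
$$G:=UY,\qquad g_i:=G_{ii},\qquad S_{ij}:=G_{ij}G_{ji}\ \ (i\ne j),\qquad S_{ii}:=0 .$$
Thus $G_{ij}=\partial V_i/\partial a^j$. A policy is *stationary* if $g=0$. Let $Z(\mathcal K)$ denote the stationary policies with gain in $\mathcal K$.

A game is *symmetric* if permuting the agents, together with a matching permutation of state coordinates, leaves it unchanged. Under *parameter sharing* in such a game, the initial policy and the gradient errors are symmetric, and hence so are all iterates. In that case every condition, statement and proof below is read within the subspace of symmetric policies.

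### 3.2 Nash Equilibria and the Pareto Gap

**Definition 1 (Nash policy).** A stable policy is Nash if, from any initial state, no agent can raise its limsup average reward by deviating to a bounded sequence of actions.

Deviations need not be affine or Markov.

**Definition 2 (Pareto gap).** The gap of an outcome $x$ is
$$\Gamma(x):=\sup_y\min_i\,\bigl(u_i(y)-u_i(x)\bigr).$$

The target equilibria are those with small gap. The gap is used only to evaluate the algorithm.

**Definition 3 (Concave dilemma).** The game is a concave dilemma if $R_i(s,x)=f_i(s,x)-c_i(x_i)$, where $f_i$ is concave with bounded gradient, $c_i''\ge\mu>0$, and $U_{ij}>0$ everywhere for $i\ne j$.

Actions can be read as contributions to a public good, or as restraint in using a commons.

### 3.3 Regularity Conditions

The *frozen flow* $\Phi^K_t$ is policy gradient on the intercepts, $\dot a=g(a,K)$, with $K$ fixed. A nonempty compact invariant set is *internally chain transitive* if any two of its points can be joined within it by arbitrarily long orbit segments and arbitrarily small jumps.

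We assume that there is an open set $\mathcal U\supset\mathcal K_+$ of stable gains with the following properties.

- **(RC1) Positive spillovers.** $U_{ij}>0$ on $Z(\mathcal K_+)$ for $i\ne j$.
- **(RC2) Frozen PG is bounded.** For each compact $\mathcal K\subset\mathcal U$ there is a ball that all frozen orbits with $K\in\mathcal K$ eventually enter and never leave. The entry time is uniform over $K\in\mathcal K$ and bounded sets of initial intercepts.
- **(RC3) Frozen PG converges.** For $K\in\mathcal U$, every internally chain transitive set of $\Phi^K$ consists of rest points.

None of these conditions involves the opponent-aware correction.

**Proposition 1 (Games covered).** *In a concave dilemma, every policy in $Z(\mathcal K_+)$ is Nash, and (RC1)–(RC2) hold. Condition (RC3) also holds in each of the following cases:*

1. *there are two agents;*
2. *every $f_i$ is affine;*
3. *the state is a scalar stock and $f_i=f_i(s)$;*
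4. *the game is symmetric and parameters are shared.*

Appendix A gives the proof. Cases 2–4 allow any number of agents, and cases 1–3 allow arbitrary asymmetry.

## 4 The Meta-MAPG Update on a Continuum of Equilibria

### 4.1 Finite-Unroll Meta-MAPG

Gradients are taken with centred observations. If $\bar s$ is the current steady state, we write the policy as $x=\tilde a+K(s-\bar s)$ and perform the update in the coordinates $(\tilde a,K)$, holding $\bar s$ fixed. Centring leaves the policy unchanged and makes learning independent of the origin of the state space. Section 7.3 discusses uncentred gradients.

Let $v^i=\nabla_{\phi^i}V_i$. Let $\Psi(\phi)$ be the result of $L$ inner steps $\phi\mapsto\phi+\eta v(\phi)$ with $\eta>0$, and put $h:=\eta L$. The meta-gradient is $\nabla_{\phi^i}(V_i\circ\Psi)=v^i+M^{\mathrm{own},i}+M^{\mathrm{peer},i}$, where
$$M^{\mathrm{own},i}:=\Bigl(\frac{\partial\Psi^i}{\partial\phi^i}\Bigr)^{\!\top}v^i(\Psi)-v^i,\qquad M^{\mathrm{peer},i}:=\sum_{j\ne i}\Bigl(\frac{\partial\Psi^j}{\partial\phi^i}\Bigr)^{\!\top}\nabla_{\phi^j}V_i(\Psi).$$

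Iteration $n$ takes the step $\alpha_n(v+\lambda_nM)$, with $\lambda_n\in[0,1]$. An estimation error $\alpha_n\xi_n$ is then added to $(a,K)$. We compare four arms:

- the *peer-aware* arms, with $M=M^{\mathrm{own}}+M^{\mathrm{peer}}$ or $M=M^{\mathrm{peer}}$;
- the *non-peer* arms, with $M=M^{\mathrm{own}}$ or $M=0$.

### 4.2 Fast–Slow Decomposition

**Proposition 2 (Peer learning moves the gains).** *Let $\iota=1$ for the peer-aware arms and $\iota=0$ otherwise. For small $h$,*
$$\begin{aligned}a_{n+1}&=a_n+\alpha_n\bigl[g+O(\lambda_nh)\bigr]+\alpha_n\xi_n^a,\\ K_{n+1}&=K_n+\alpha_n\lambda_nh\bigl[\iota\,S(HY)^\top+O(|g|+h)\bigr]+\alpha_n\xi_n^K,\end{aligned}\tag{1}$$
*where $g,S,Y$ are evaluated at $\phi_n$. The bounds are uniform in $L$ and on compact sets of stable policies.*

Appendix B gives the proof. The intercepts seek an equilibrium on the fast time scale. The gains move on the *shaping time* $\tau_n:=h\sum_{k<n}\alpha_k\lambda_k$, and at equilibrium only the peer term moves them.

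## 5 Global Opponent-Aware Entry

### 5.1 Loop Gain and Efficiency

The identity $U=G(I-B)$ determines both the sign of the drift and the efficiency of an equilibrium. Write $\bar U:=\max_i\sum_{j\ne i}U_{ij}$. In a concave dilemma this quantity is bounded over all outcomes.

**Proposition 3 (Geometry of the equilibrium set).** *Assume (RC1), and let $\phi\in Z(\mathcal K_+)$ have outcome $x$.*

1. ***Positive drift.*** *$G_{ij}\ge U_{ij}>0$ for $i\ne j$, so $S_{ij}>0$.*
2. ***Room for improvement.*** *$\Gamma(x)>0$.*
3. ***Efficiency near loop gain one.*** *If all entries of $B$ are at least $\beta>0$, the row sums of $G$ are at most $\beta^{-3}\bar U$. In a concave dilemma, moreover,*
$$\Gamma(x)\le\frac{\bar U^2}{2\mu\beta^6}\,(1-\ell(K))^2 .$$

Appendix C gives the proof. Part 1 takes the place of an alignment assumption. By part 3, it suffices to bring the gain into
$$\mathcal B_\varepsilon:=\{K\ge0:\ KH\ge\beta,\ \ 1-2\varepsilon\le\ell(K)\le1-\varepsilon/2\},$$
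with $\beta$ independent of $\varepsilon$.

### 5.2 Entry Under Shape-then-Cool

Choose a strength $\lambda\in(0,1]$, a tolerance $\varepsilon$ and a shaping budget $\Lambda$. Set $\lambda_n=\lambda$ before the handoff time
$$T:=\min\{n:\ \ell(K_n)\ge1-\varepsilon\ \text{ or }\ \tau_n\ge\Lambda\},$$
and $\lambda_n=0$ from then on. This rule uses no reward information.

Fix a nonempty compact set $\mathcal K_0\subset\mathcal K_+$. We consider initial policies satisfying
$$\operatorname{dist}(K_0,\mathcal K_0)\le\zeta,\qquad |a_0|\le D_0.\tag{2}$$
The margin $\zeta$ admits small random gains of either sign. A *$\delta$-run* is a run from (2), with any $L\ge1$ and $\lambda\in(0,1]$, such that
$$\sum_n\alpha_n=\infty,\qquad h\le\delta,\qquad \sup_n\alpha_n\le\delta,\qquad \sup_n\Bigl|\sum_{k<n}\alpha_k\xi_k\Bigr|\le\delta .$$

**Theorem 1 (Global entry).** *Assume (RC1)–(RC3). There are constants $\zeta,\beta,\varepsilon_0,\Gamma_0>0$ and a compact set $\mathcal K_1\subset\mathcal U$, depending only on the game and $\mathcal K_0$, such that $\Gamma\ge\Gamma_0$ on $Z(\mathcal K_1)$ and the following holds.*

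*For every $\varepsilon\in(0,\varepsilon_0]$, every $D_0$ and every sufficiently large $\Lambda$, there is $\delta>0$ such that all $\delta$-runs remain in one compact set $\mathcal X\subset\mathbb R^N\times\mathcal U$, have $T<\infty$, and satisfy:*

1. *in the peer-aware arms, $K_n\in\mathcal B_\varepsilon$ for all $n\ge T$;*
2. *in the non-peer arms, $K_n\in\mathcal K_1$ for all $n$.*

Appendix D gives the proof. It averages over all equilibria visited by the fast dynamics, so it does not need to follow a smooth branch of them.

## 6 Cooldown and Global Equilibrium Selection

Now let the steps be deterministic and the errors random, as in the stochastic-approximation model of Shcherbinin et al. (2026). Each $\xi_n$ is a martingale difference plus a bias of norm at most a deterministic number $b_n$. The conditional second moment of the martingale part is bounded by a fixed locally bounded function of the stable policy $\phi_n$.

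**Theorem 2 (Peer learning selects the Pareto frontier).** *In the setting of Theorem 1, let $\kappa>0$. There is $\delta'>0$ with the following property. Take any initial policy satisfying (2), any $L\ge1$ and any $\lambda\in(0,1]$, and suppose that*
$$\eta L\le\delta',\qquad \sum_n\alpha_n=\infty,\qquad \sum_n(\alpha_n^2+\alpha_nb_n)\le\delta' .$$
*With probability at least $1-\kappa$, the iterates are bounded, the gains converge, all limit points are stationary, and the following hold.*

1. ***Peer-aware arms.*** *The limiting gain lies in $\mathcal B_\varepsilon$. In a concave dilemma, every limit point is an exact Nash policy with*
$$\Gamma\le C\varepsilon^2,$$
*where $C$ depends only on the game and $\mathcal K_0$.*
2. ***Non-peer arms.*** *Every limit point has $\Gamma\ge\Gamma_0$.*

Appendix E gives the proof. For the four classes in Proposition 1, no hypothesis on the learning dynamics remains to be checked.

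In a concave dilemma, choose $\varepsilon$ with $C\varepsilon^2<\Gamma_0$, and take the Nash policies with $\Gamma\le C\varepsilon^2$ as the target set. Then
$$\Pr(\text{Meta-MAPG converges to the target})\ge1-\kappa,\qquad \Pr(\text{PG converges to the target})\le\kappa .$$
The threshold $\delta'$ does not depend on $\lambda$. Weaker shaping takes longer but gives the same guarantee.

## 7 Which Efficient Equilibrium Is Selected

### 7.1 Two agents select a Kantian equilibrium

Given $r>0$, an outcome $x$ is *Kantian in direction $r$* if $t=0$ maximises $u_i(x+tr)$ for every agent $i$. For $r=(1,1)$ this is Roemer's additive Kantian equilibrium: neither agent would like both actions to change by the same amount.

**Theorem 3 (Selection criterion).** *Consider a two-agent concave dilemma with $K_0=0$, and let*
$$r^*:=\bigl(1/|H\mathbf e_1|,\ 1/|H\mathbf e_2|\bigr),$$
*with Euclidean norms. In Theorem 2(1), $\delta'$ can be chosen so that every limiting outcome satisfies $|U(x)r^*|\le C'\varepsilon$, with $C'$ independent of $\varepsilon$. As $\varepsilon\to0$, these outcomes approach the set of Kantian equilibria in direction $r^*$.*

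Appendix F gives the proof. The direction does not depend on the rewards, and equals $(1,1)$ in a repeated game. The reason is that $S_{12}=S_{21}$, so rewards affect only the speed at which the gains traverse their path.

For example, take the repeated game $u_i=x_j-x_i^2/2$. The slow equation $\dot K=S(HY)^\top$ on the equilibrium set has the solution
$$I-K=\begin{pmatrix}\cos\theta&-\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad x_1=x_2=\tan\theta,\qquad \dot\theta=\frac1{\cos^2\theta\,\cos2\theta}.$$
It runs from the static equilibrium $x=0$ to the efficient outcome $x=(1,1)$ in shaping time $1/4+\pi/16$.

### 7.2 Shared policies maximise joint payoff

In a symmetric concave dilemma, the supremum of the agents' average payoff can be taken over symmetric outcomes. Under parameter sharing, Theorem 2 therefore gives average payoff within $C\varepsilon^2$ of the optimum. The mechanism also applies to price competition, where rewards are not jointly concave.

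**Corollary 1 (Collusive pricing).** *Consider the repeated Bertrand game $R_i=x_i(1-x_i+\vartheta\bar x_{-i})$ under parameter sharing, where $0<\vartheta<1$ and $\bar x_{-i}$ is the rivals' average price. Conditions (RC1)–(RC3) hold. The limit in Theorem 2(1) is a Nash policy whose price is within $O(\varepsilon)$ of the monopoly price $1/(2-2\vartheta)$. From $K_0=0$, exact PG converges to the competitive price $1/(2-\vartheta)$.*

The proof is also in Appendix F.

### 7.3 Robustness and scope

**Uncentred gradients.** Without centring, PG does change the gains. It is then constrained by a conservation law, similar to the balancedness laws of Du et al. (2018).

**Proposition 4 (Conservation law).** *In the raw coordinates $(a,K)$, consider PG with the LOLA term,*
$$\dot\phi^i=v^i+\lambda\sum_{j\ne i}(\partial v^j/\partial\phi^i)^\top\nabla_{\phi^j}V_i .$$
*Let $Q:=Haa^\top H^\top+(I-HK)(I-HK)^\top$. For arbitrary smooth rewards, while $K$ is stable,*
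$$\dot Q=-2\lambda(1+|s|^2)HSH^\top,\qquad \det Q=(1+|s|^2)\det(I-B)^2 .$$

Appendix G gives the proof. On $\mathcal B_\varepsilon$ we have $\det(I-B)=O(\varepsilon)$. Uncentred PG can therefore reach this set only with a state of size at least of order $1/\varepsilon$. The peer term breaks the conservation law through the same matrix $S$ as in (1).

**Discounting.** Suppose $V_i$ is replaced by the normalised $\gamma$-discounted return started at $\bar s$. Transients decay exponentially, so this changes $V_i$ and its derivatives by $O(1-\gamma)$ on compact sets of stable policies. The centred gain gradient is still exactly zero, because changing the gain leaves the trajectory at $\bar s$. Thus (1) acquires only an $O(1-\gamma)$ term inside each bracket. The proof of Theorem 1 then applies unchanged for $1-\gamma\le\delta$, however small $\lambda$ is.

## 8 Conclusion and Limitations

In the games studied here, peer learning has a welfare direction of its own. Positive spillovers make it increase reciprocity at every equilibrium with nonnegative feedback, and this carries learning toward the Pareto frontier. Cooldown stops the drift before the feedback loop becomes unstable and leaves a Nash policy of the original game.

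The results use deterministic transitions, scalar actions and affine policies, so they do not cover the tabular experiments of Shcherbinin et al. (2026). Persistent transition noise would give PG its own gradient in the gains. Theorem 2 is proved for centred gradients and average reward, with initial gains near the nonnegative stable set. We give no rate, and $\delta'$ comes from a compactness argument. Outside Proposition 1 and Corollary 1, (RC3) remains an assumption.

Efficiency also need not benefit everyone. For $u_1=x_2-x_1^2/2$ and $u_2=x_1-2x_2^2$, the selected Kantian outcome is $(1,1/4)$, which leaves agent 1 worse off than the static equilibrium. In Corollary 1, the firms gain at the expense of their customers.

## Appendix A. Proof of Proposition 1: Games Covered

Condition (RC1) is part of Definition 3.

### Step 1: Stationary policies are Nash

Let $\phi\in Z(\mathcal K_+)$ have outcome $x$, and let agent $i$ play a bounded sequence. The feedback matrix of the remaining agents lies between $0$ and $A+EK$. It is therefore stable, and the resulting path is bounded.

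Choose horizons that realise the limsup of agent $i$'s average reward and along which the average action converges to some $y$. Averaging the state equation shows that the average state converges to $Hy$. Averaging the policies gives $y_j=a^j+(By)_j$ for $j\ne i$. Hence $y=x+tY\mathbf e_i$ for some $t$. By Jensen's inequality and concavity, the deviation earns at most
$$u_i(y)\le u_i(x)+tg_i=u_i(x).$$

### Step 2: Boundedness

For $K\in\mathcal K_+$ we have $Y\ge I$, and $I-B$ is a nonsingular M-matrix. There is therefore a positive diagonal $P$ for which $P(I-B)+(I-B)^\top P$ is positive definite (Berman and Plemmons, 1994, Chapter 6). By congruence, so is $PY+Y^\top P$. The same $P$ works on a small neighbourhood of $K$.

Write $g=z-y$, where $y_i=Y_{ii}c_i'(x_i)$ and $z_i$ is the derivative of $f_i(Hx,x)$ in direction $Y\mathbf e_i$. The vector $z$ is bounded. The frozen flow is $\dot x=Yg$, so the strongly convex function $\mathcal L(x):=\sum_iP_{ii}Y_{ii}c_i(x_i)$ satisfies
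$$\dot{\mathcal L}=y^\top PY(z-y)\le-c|y|^2+C|y| .$$
This is at most $-1$ outside a ball, uniformly on the neighbourhood. Let $\mathcal U$ be the union of these neighbourhoods. A finite cover gives (RC2).

### Step 3: Affine benefits

Here $z$ is constant. The strongly convex function $\mathcal L-z^\top Px$ has derivative $-g^\top PYg$ along the flow, which is negative except at its minimiser. That rest point is therefore the only nonempty compact invariant set.

### Step 4: A common stock

Let $m=1$ and $K\in\mathcal K_+$. Then $\ell=HK$, $s=Ha/(1-\ell)$, and
$$g_i=\frac{H_if_i'(s)}{1-\ell}-Y_{ii}\,c_i'(a^i+K^is).$$
In the coordinates $H_ia^i$, the linearised flow is $\dot q_i=-d_iq_i-p_i\sum_jq_j$, where
$$d_i=Y_{ii}c_i''\ge\mu,\qquad p_i=\frac{H_i}{1-\ell}\Bigl(d_iK^i-\frac{H_if_i''}{1-\ell}\Bigr)\ge0 .$$

Use the norm $\|q\|_*:=\max_J|\sum_{i\in J}q_i|$, with the maximum over subsets of agents. Similar functions are used for Cournot adjustment (Thorlund-Petersen, 1990). If $J$ attains the maximum with a positive sum, then $q_i\ge0$ on $J$ and $\sum_jq_j\ge0$. Hence $\sum_{i\in J}\dot q_i\le-\mu\|q\|_*$. The negative case is symmetric. The Jacobian thus has logarithmic norm at most $-\mu$.

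For nearby gains, continuity gives the bound $-\mu/2$ on the ball from (RC2), which contains all compact invariant sets. Any two orbits in that ball approach each other exponentially, so every nonempty compact invariant set is a single rest point. Shrinking $\mathcal U$ gives (RC3).

### Step 5: Shared parameters

An internally chain transitive set $\mathcal C$ has no nonempty, proper, relatively open subset $W$ such that
$$\Phi_t(\overline W)\subset W\quad\text{for all }t>0.\tag{3}$$
Indeed, orbit segments from $W$ of duration at least one would end in the compact set $\Phi_1(\overline W)\subset W$, and small jumps could not leave $W$.

Under parameter sharing the frozen flow is one-dimensional. If $p\in\mathcal C$ has $g(p)>0$, then $W=\mathcal C\cap(p,\infty)$ satisfies (3), a contradiction. The case $g(p)<0$ is symmetric.

### Step 6: Two agents

We use a Dulac-type criterion (compare Benaïm, 1999, Section 6) and include its proof. The frozen field has divergence
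$$\sum_i(Y\mathbf e_i)^\top\nabla^2u_i\,(Y\mathbf e_i)\le-\mu\sum_iY_{ii}^2<0 .$$
Let $\mathcal C$ be internally chain transitive. A large sublevel set $\Delta$ of $\mathcal L$ is a forward-invariant closed disc with $\mathcal C$ in its interior. The topological discs $\Delta_t:=\Phi_t(\Delta)$ have the same properties, and their areas tend to zero.

Suppose $p\in\mathcal C$ is not a rest point. Take a short segment $\Sigma$ centred at $p$ and transverse to the flow. Each half of $\Sigma$ sweeps out positive area in unit time. By forward invariance, neither half is contained in $\Delta_t$ when $t$ is large.

The component of $\Sigma\cap\operatorname{int}\Delta_t$ through $p$ is therefore a crosscut. It divides $\operatorname{int}\Delta_t$ into two components, and orbits cross it in only one direction. The intersection of $\mathcal C$ with the component they enter is nonempty, omits $p$, and satisfies (3). This contradiction proves (RC3). ∎

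## Appendix B. Proof of Proposition 2: Peer Learning Moves the Gains

### Step 1: First derivatives

Differentiating $x=\tilde a+K(Hx-\bar s)$ gives $dx=Y\bigl(d\tilde a+dK\,(s-\bar s)\bigr)$. Hence
$$\nabla_{\phi^j}V_i=G_{ij}\,(1,\ s-\bar s).$$
At the current policy $s=\bar s$. Thus $\nabla_{\phi^j}V_i=(G_{ij},0)$ and $v^i=(g_i,0)$.

### Step 2: Expansion of the unroll

On a compact neighbourhood of the policies considered, $v$ has bounded first and second derivatives. For small $h$, the discrete Gronwall inequality keeps every inner iterate $\phi_{(l)}$ within $O(h|g|)$ of $\phi$. Consequently
$$D\Psi=\prod_{l<L}\bigl(I+\eta Dv(\phi_{(l)})\bigr)=I+hDv(\phi)+O(h^2),$$
uniformly in $L$. Substitution gives
$$M^{\mathrm{own},i}=O(h|g|),\qquad M^{\mathrm{peer},i}=h\sum_{j\ne i}G_{ij}\nabla_{\phi^i}g_j+O(h^2).$$

### Step 3: The gain component

Changing $K^i$ with $\tilde a$ fixed leaves the current outcome, and hence $U$, unchanged. Since $dY=Y\,dK\,HY$,
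$$dg_j=(G\,dK\,HY)_{jj}=G_{ji}\,dK^i\,HY\mathbf e_j .$$
The gain component of $M^{\mathrm{peer}}$ is therefore $hS(HY)^\top+O(h^2)$. Finally, $a=\tilde a-K\bar s$, so returning to raw coordinates changes the intercept step by $O(\alpha_n\lambda_nh)$. This proves (1). ∎

## Appendix C. Proof of Proposition 3: Geometry of the Equilibrium Set

### Step 1: Positive drift

Let $B_{-i}$ be $B$ with row and column $i$ deleted. Then $\rho(B_{-i})\le\ell<1$. Since $G_{ii}=0$, row $i$ of $U=G(I-B)$ gives
$$G_{i,-i}=U_{i,-i}(I-B_{-i})^{-1}=U_{i,-i}\sum_{k\ge0}B_{-i}^k\ \ge\ U_{i,-i}>0.\tag{4}$$

### Step 2: Room for improvement

The matrix $U$ has positive off-diagonal entries. By Perron–Frobenius, it has a real eigenvalue $\sigma$ with positive left and right eigenvectors $w$ and $z$. Normalise $\sum_iw_i=1$. Choose a nonzero $r\ge0$ with $Br=\ell r$. Then
$$\sigma\,w^\top r=w^\top Ur=(1-\ell)\,w^\top Gr>0.\tag{5}$$
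Thus $\sigma>0$ and $Uz>0$. A small move in direction $z$ improves every payoff, so $\Gamma(x)>0$.

### Step 3: Efficiency

Suppose $B\ge\beta$. Then $r_i\ge(Br)_i\ge\beta\max_jr_j$. For $j\ne i$ it follows that
$$(B_{-i}r_{-i})_j=\ell r_j-B_{ji}r_i\le(1-\beta^2)r_j .$$
Summing the series in (4) gives
$$(Gr)_i\le\beta^{-2}\bar U\max_jr_j\le\beta^{-3}\bar U\min_jr_j .$$
This bounds the row sums of $G$. With (5), it also gives $\sigma\le(1-\ell)\beta^{-3}\bar U$.

In a concave dilemma, $u_i(x+d)-u_i(x)\le(Ud)_i-\mu d_i^2/2$ for every $d$. Averaging with the weights $w$ yields
$$\min_i\bigl(u_i(x+d)-u_i(x)\bigr)\le\sum_iw_i\Bigl(\sigma d_i-\frac\mu2d_i^2\Bigr)\le\frac{\sigma^2}{2\mu}. \qquad ∎$$

## Appendix D. Proof of Theorem 1: Global Entry

We use the following result of Benaïm (1999, Proposition 4.1 and Theorem 5.7).

**Limit-set theorem.** *Let $F$ be locally Lipschitz, and let $a_{n+1}=a_n+\alpha_n(F(a_n)+\xi_n+o(1))$ be bounded. Suppose $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum\alpha_n\xi_n$ converges. Then the limit set of $(a_n)$ is internally chain transitive for $\dot a=F(a)$. So is the $\omega$-limit set of any bounded orbit.*

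By (RC2)–(RC3), it follows that $Z(\mathcal K')$ is compact and nonempty for every nonempty compact $\mathcal K'\subset\mathcal U$.

A *slow path* is a Lipschitz curve $K:[0,\tau^*]\to\mathcal U$ that satisfies, almost everywhere,
$$\dot K=\bar S(\tau)\,(HY)^\top.\tag{6}$$
Here $\bar S$ is bounded, measurable and symmetric, has zero diagonal, and obeys the following condition.

> $(*)$ If the path lies in a compact set $\mathcal K'\subset\mathcal U$ during an interval, then almost everywhere on that interval each $\bar S_{ij}$ lies between the minimum and maximum of $S_{ij}$ on $Z(\mathcal K')$.

Steps 1–2 analyse slow paths. Steps 3–5 show that the algorithm follows them.

### Step 1: All gains become positive

The function $\Gamma$ is lower semicontinuous. By Proposition 3 and compactness, $\mathcal K_0$ has a compact neighbourhood $\mathcal K_1\subset\mathcal U$ such that, for some positive constants,
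$$\ell\le1-2\varepsilon_0\ \text{ on }\mathcal K_1,\qquad \Gamma\ge\Gamma_0\ \text{ and }\ S_-\le S_{ij}\le S_+\ (i\ne j)\ \text{ on }Z(\mathcal K_1).$$

Consider (6) for arbitrary measurable $\bar S$ with zero diagonal and off-diagonal entries in $[S_-,S_+]$. Its speed on $\mathcal K_1$ is bounded. We can thus choose $\zeta,\tau_\circ\in(0,1]$ so that all solutions starting within $\zeta$ of $\mathcal K_0$ remain in the interior of $\mathcal K_1$ until time $\tau_\circ$.

Suppose first that $K(0)\in\mathcal K_0$. With $\Omega:=H^\top H\ge0$, we have
$$\dot Y=Y\bar SY^\top\Omega Y .$$
The right side is a polynomial in $Y$ with nonnegative coefficients, and $Y(0)\ge I$. Picard iteration and uniqueness give $Y\ge I$ throughout. Hence $\dot Y\ge\bar S\Omega$.

Since $\Omega$ has positive diagonal, all entries of $Y(\tau)$ are at least $c\tau$ on $[0,\tau_\circ]$. Since $H$ has no zero row, all entries of $\dot K$ are at least $c'\tau$. The positive constants $c,c'$ are uniform over $\bar S$ and $K(0)$. As $H$ has no zero column, there is $\beta>0$ with $K(\tau_\circ)\ge4\beta$ and $K(\tau_\circ)H\ge4\beta$.

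By Gronwall's inequality, after decreasing $\zeta$, every solution starting within $\zeta$ of $\mathcal K_0$ satisfies
$$K(\tau_\circ)\ge2\beta,\qquad K(\tau_\circ)H\ge2\beta .$$
By $(*)$, these conclusions apply to slow paths. None of the constants depends on $\varepsilon$.

### Step 2: Slow paths reach the handoff threshold

While a slow path is nonnegative, it lies in $\mathcal K_+$. There Proposition 3 and $(*)$ give $\dot K\ge0$. The path is therefore nondecreasing after $\tau_\circ$. As long as $\ell\le1-\varepsilon$, it then lies in
$$\mathcal K_2:=\{K\ge2\beta:\ KH\ge2\beta,\ \rho(KH)\le1-\varepsilon\}\subset\mathcal K_+ .$$
This set is compact. Indeed, $B_{ij}B_{ji}\le\ell^2<1$ bounds $B$, and this bounds $K$ because $H$ has no zero row.

On $\mathcal K_2$ we have $Y\ge B\ge2\beta$. Also, each $S_{ij}$ with $i\ne j$ has a positive minimum on $Z(\mathcal K_2)$. Every entry of $\dot K$ is thus bounded below there by a positive constant.

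Consequently there is $\Lambda_0<\infty$ such that every slow path that starts within $\zeta$ of $\mathcal K_0$ and keeps $\ell\le1-\varepsilon$ satisfies
$$\tau^*<\Lambda_0,\qquad K([0,\tau^*])\subset\mathcal K_1\cup\mathcal K_2.\tag{7}$$
Fix $\Lambda\ge\Lambda_0$ and a compact neighbourhood $\mathcal K\subset\mathcal U$ of $\mathcal K_1\cup\mathcal K_2$.

### Step 3: Intercepts track the frozen flow

By (RC2), choose $D\ge D_0$ and $t_0$ so that $|\Phi^K_t(a)|\le D-1$ whenever $t\ge t_0$, $|a|\le D$ and $K\in\mathcal K$. Let $D'-1$ bound these orbits for all $t\ge0$. Put $\mathcal X:=\{|a|\le D'\}\times\mathcal K$.

Fix $t\ge t_0$, and divide a $\delta$-run into consecutive windows whose total step size lies in $[t,t+1]$. Suppose a window starts at $(a,K)$ with $|a|\le D$. Up to the first exit from $\mathcal X$, (1) keeps the gain within $C_t\delta$ of $K$ during that window. The discrete Gronwall inequality then keeps the intercept within $C_t\delta$ of the frozen orbit from $a$, after enlarging $C_t$.

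For small $\delta$, the intercept therefore stays in the ball of radius $D'$ and ends the window in the ball of radius $D$. By induction, the run can leave $\mathcal X$ only if its gain leaves $\mathcal K$. This holds both before and after the handoff.

### Step 4: Most shaping time is spent near equilibrium

We claim that
$$\omega(t):=\sup_{t'\ge t,\ K\in\mathcal K,\ |a|\le D}\ \frac1{t'}\int_0^{t'}\bigl|g(\Phi^K_u(a),K)\bigr|\,du\ \longrightarrow\ 0\quad\text{as }t\to\infty .$$
Otherwise, take orbit segments of diverging length whose averages stay above a positive constant. Along a subsequence, their gains converge to some $K$, and their occupation measures converge to a compactly supported $\Phi^K$-invariant probability measure. The integral of $|g|$ under this measure is positive. By Poincaré recurrence, however, almost every point belongs to its own $\omega$-limit set. Such points are rest points by (RC3), a contradiction.

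Let $\nu$ be the minimum of $T$ and the first index with $K_n\notin\mathcal K$. Then $\nu<\infty$ and $\tau_\nu\le\Lambda+1$. Sum over the complete windows before $\nu$, and bound the final incomplete window separately. This gives
$$\lambda h\sum_{n<\nu}\alpha_n|g(\phi_n)|\le(\Lambda+1)\,\omega(t)+C_t'\,\delta.\tag{8}$$
Since $t$ is arbitrary, the left side tends to zero with $\delta$, uniformly over $\delta$-runs.

### Step 5: Limits of runs

Take any sequence of $\delta$-runs of one arm with $\delta\to0$. Regard each as a step function of shaping time on $[0,\tau_\nu]$. By (1) and (8),
$$K(\tau)=K_0+\iota\int_0^\tau S\,(HY)^\top d\tau'+o(1)$$
uniformly. The integrands are bounded. Along a subsequence, $\tau_\nu\to\tau^*$, the gains converge uniformly to a Lipschitz curve, and $S$ converges weak-$*$ to some $\bar S$. Here functions are extended constantly beyond $\tau_\nu$.

If $\iota=0$, the limit is constant. If $\iota=1$, it satisfies (6). To check $(*)$, suppose the limit lies in $\mathcal K'$ during an interval. By (8), $g\to0$ in measure. By compactness of $\mathcal X$, the distance from the iterates to $Z(\mathcal K')$ then tends to zero in measure on that interval. The bounds in $(*)$ pass to the weak-$*$ limit, so the limit is a slow path.

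### Step 6: Conclusion

Suppose the theorem fails along a sequence with $\delta\to0$, and pass to the limit from Step 5.

In a peer-aware arm, $\ell(K_n)<1-\varepsilon$ before $\nu$, and single steps tend to zero. The limiting path thus has $\ell\le1-\varepsilon$, so (7) applies. For all sufficiently late runs, neither the budget nor an exit from $\mathcal K$ causes the stop. Hence $\nu=T$ and $\ell(K(\tau^*))=1-\varepsilon$, which forces $K(\tau^*)\in\mathcal K_2$. After $T$, the gain changes only through the errors, by at most $2\delta$. Therefore
$$\sup_{n\ge T}|K_n-K(\tau^*)|\to0.\tag{9}$$
Late runs thus have $K_n\in\mathcal B_\varepsilon\cap\mathcal K$ for all $n\ge T$.

In a non-peer arm, the limit is a constant in the interior of $\mathcal K_1$. Again $\nu=T$ for late runs, and the same post-handoff bound gives $K_n\in\mathcal K_1$ for all $n$.

In both cases Step 3 keeps the whole run in $\mathcal X$. This contradicts the choice of the sequence. ∎

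## Appendix E. Proof of Theorem 2: Peer Learning Selects the Pareto Frontier

### Step 1: Control of the errors

Take $\delta$ and $\mathcal X$ from Theorem 1. Set $\tilde\xi_n=\xi_n$ if $\phi_0,\dots,\phi_n\in\mathcal X$, and $\tilde\xi_n=0$ otherwise. The martingale part of $\sum\alpha_n\tilde\xi_n$ has second moment at most $C_{\mathcal X}\delta'$. Its bias part has total norm at most $\delta'$. The series therefore converges almost surely.

For small $\delta'$, we have $h\le\delta$ and $\sup_n\alpha_n\le\delta$. By Doob's inequality, all partial sums also have norm at most $\delta$ with probability at least $1-\kappa$. On this event, the run driven by $\tilde\xi$ is a $\delta$-run. It never leaves $\mathcal X$, so by induction it equals the actual run.

### Step 2: Convergence after the handoff

For $n\ge T$ we have $K_{n+1}=K_n+\alpha_n\xi_n^K$. Thus $K_n\to K_\infty\in\mathcal U$, and
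$$a_{n+1}=a_n+\alpha_n\bigl(g(a_n,K_\infty)+\xi_n^a+o(1)\bigr).$$
By the limit-set theorem and (RC3), every limit point is stationary.

In the non-peer arms, $K_\infty\in\mathcal K_1$, so $\Gamma\ge\Gamma_0$. In the peer-aware arms, $K_\infty\in\mathcal B_\varepsilon$. For a concave dilemma, Proposition 1 shows that the limit points are Nash. Proposition 3 gives $\Gamma\le C\varepsilon^2$ with $C=2\sup_x\bar U(x)^2/(\mu\beta^6)$. ∎

## Appendix F. Proofs of Theorem 3 and Corollary 1: The Selected Outcome

### Step 1: The direction for two agents

Let $\Pi$ be the $2\times2$ swap matrix. Along a slow path, $\bar S=\bar S_{12}\Pi$, so $\dot B=\bar S_{12}\Pi Y^\top\Omega$. Put
$$W:=\operatorname{diag}(|H\mathbf e_1|,|H\mathbf e_2|),\qquad \tilde B:=WBW^{-1},\qquad \tilde\Omega:=W^{-1}\Omega W^{-1}.$$
Since $W\Pi W=(\det W)\Pi$,
$$\dot{\tilde B}=(\det W)\,\bar S_{12}\,\Pi\,(I-\tilde B)^{-\top}\tilde\Omega .$$
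The matrix $\tilde\Omega$ is symmetric with unit diagonal, so it commutes with $\Pi$. Hence $\tilde B$ and $\Pi\tilde B\Pi$ solve the same equation from the same initial value $0$, and they coincide. Both rows of $\tilde B$ therefore have the same sum, which means that $r^*$ is an eigenvector of $B$.

At the endpoint in (9), $B$ is positive, so the corresponding eigenvalue is $\ell=1-\varepsilon$. By (9), applied to an arbitrary sequence of runs, $|(I-K_\infty H)r^*|\le2\varepsilon|r^*|$ once $\delta$ is small enough.

### Step 2: Kantian limits

At a limit point, $Ur^*=G(I-B)r^*$. Proposition 3 bounds $G$ independently of $\varepsilon$, so $|Ur^*|\le C'\varepsilon$.

The off-diagonal entries of $U$ are bounded, so this inequality bounds $U_{ii}$. It therefore bounds $c_i'(x_i)$ and hence $x$, uniformly in $\varepsilon$. Every accumulation point as $\varepsilon\to0$ satisfies $U(x)r^*=0$, and is Kantian by concavity. This proves Theorem 3. ∎

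### Step 3: The Bertrand equilibria

Let a symmetric $K\in\mathcal K_+$ have off-diagonal entries $k$. Its row sums equal $\ell$, and the common price is $p=a^1/(1-\ell)$. For $j\ne i$, the identity $Y=I+KY$ gives
$$F:=Y_{ji}/Y_{ii}=\frac{k}{k+1-\ell}\in[0,1),\qquad g_i=Y_{ii}\bigl(1-(2-\vartheta-\vartheta F)p\bigr).$$
For this gain and nearby gains, the frozen flow is scalar and affine with negative slope. This proves (RC2)–(RC3). Its rest point is $p=1/(2-\vartheta-\vartheta F)>0$, so $U_{ij}=\vartheta p/(N-1)>0$, which proves (RC1).

On $\mathcal B_\varepsilon$ we have $1-F\le2\varepsilon/\beta$, which gives the price estimate. Exact PG from $K_0=0$ keeps $F=0$.

### Step 4: Bertrand deviations

Let firm $i$ charge $p+d_t$ with $d_t$ bounded, and let its rivals' average price be $p+y_t$. Then $y_{t+1}=(\ell-k)y_t+kd_t$. Up to a decaying transient, $y$ is the convolution of $d$ with nonnegative weights of total mass $F$.

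The firm's profit changes in round $t$ by
$$(1-2p+\vartheta p)d_t+\vartheta p\,y_t+\vartheta d_ty_t-d_t^2 .$$
Over any horizon, $\sum y_t=F\sum d_t+O(1)$, so the linear terms sum to $O(1)$ by stationarity. By Young's inequality, the quadratic terms sum to at most $(\vartheta F-1)\sum d_t^2+O(1)$. The long-run gain is therefore nonpositive. This proves Corollary 1. ∎

## Appendix G. Proof of Proposition 4: Conservation Law

### Step 1: Form of the update

Let $\psi:=(1,s)$, and regard $\phi=(a,K)$ as an $N\times(m+1)$ matrix. In raw coordinates $dx=Y\,d\phi\,\psi$. Thus $\nabla_{\phi^j}V_i=G_{ij}\psi$ and $v^j=g_j\psi$. Moreover, the $\phi^i$-gradient of any function of $x$ alone is a multiple of $\psi$.

The only other dependence of $v^j$ on $\phi^i$ is through $Y$, and it was computed in Appendix B. Hence, for some vector $q\in\mathbb R^N$,
$$\dot\phi=q\psi^\top+\lambda|\psi|^2\bigl(0,\ S(HY)^\top\bigr).$$

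### Step 2: The Gram matrix

Put $J:=(-Ha,\ I-HK)$. Then $Q=JJ^\top$, $J\psi=0$ and $\dot J=-H\dot\phi$. Since $(I-HK)HY=H$,
$$\dot JJ^\top=-\lambda|\psi|^2HSH^\top .$$
Adding the transpose gives the formula for $\dot Q$.

Finally, $Ha=(I-HK)s$, so $Q=(I-HK)(I+ss^\top)(I-HK)^\top$. Taking determinants and using $\det(I-HK)=\det(I-B)$ completes the proof. ∎
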